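\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Plan}{\mathrm{Plan}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\xinit}{x_{\mathrm{init}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

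\title{Continuous Control with Contexts, Optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that has controlled many related systems should be able to control a new one from its description. Du, Wang, Wang and Yang formalized this goal for linear quadratic regulators (LQR) whose dynamics are an unknown linear function of an observed context. With state dimension $d$, context dimension $p$ and horizon $H$, they showed that $\wt O(\mathrm{poly}(H)\,dp^2/\epsilon^2)$ training environments suffice to find an $\epsilon$-suboptimal policy for a new environment. We show that the minimax number of training environments is
\[
\wt\Theta\big((d+\sqrt{dH})\,p/\epsilon\big)
\]
for stable systems with a well-conditioned control cost, at most $d$ inputs and $p\ge d$. The algorithm runs in polynomial time. Its guarantee has no burn-in term and needs no coverage condition on the context distribution. To reach this rate, the output policy must keep learning during the test episode: for bounded systems, Markov policies need $\wt\Theta(Hp/\epsilon)$ environments. With other parameters, the same algorithm attains the minimax regret up to logarithmic factors.
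\end{abstract}

\section{Introduction}
\label{sec:intro}

An engineer who has tuned controllers for several machines of one family does not start from scratch on the next. The new machine comes with a description, such as its mass and geometry, and experience tells the engineer how to turn this description into a model. In learning terms, the description is a \emph{context}, and the map from contexts to models is a \emph{decoder}.

Du, Wang, Wang and Yang~\cite{du} gave the first guarantee for learning a decoder in continuous control. Each of their environments is a linear quadratic regulator (LQR), and the decoder is linear. Their optimistic algorithm solves a nonconvex program in each episode and has regret $\wt O(\mathrm{poly}(H)\sqrt{dp^2K})$ over $K$ episodes. This yields their main theorem, a sample complexity of $\wt O(\mathrm{poly}(H)\,dp^2/\epsilon^2)$.

For a single system, the faster rate $1/\epsilon$ is known. Once the model error falls below a threshold, the excess cost is quadratic in that error~\cite{mania}, and the cost of reaching the threshold is a lower-order term. With contexts, this cost is no longer of lower order. After $K$ episodes, a fraction of about $p/K$ of the contexts may still describe systems that are essentially unknown. They contribute to the risk at the leading order $1/K$, however large $K$ is. This leads to the following question.
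\begin{center}
\textbf{How many environments does an agent need in order to control an unseen one?}
\end{center}

We answer it up to logarithmic factors. In this summary, both parts of the context have dimension $p\ge d$, and the number of inputs is $d'\le d$.
\begin{itemize}
\item A polynomial-time algorithm needs $\wt O((d+\sqrt{dH})p/\epsilon)$ environments (Theorem~\ref{thm:main}). Every agent needs $\Omega((d+\sqrt{dH})p/\epsilon)$ environments if $H\ge d$ or $d'=d$ (Theorem~\ref{thm:lower}).
\item The agent of~\cite{du} outputs a frozen decoder and plays the optimal gains of the decoded model. In the bounded setting of that paper, $\wt O((H+d')p/\epsilon)$ environments suffice for such an output (Theorem~\ref{thm:frozen}), and $\Omega(Hp/\epsilon)$ are necessary for any Markov policy (Theorem~\ref{thm:lowerb}). Learning within the test episode therefore saves a factor of $\sqrt H$.
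\item As a by-product, the minimax regret is $\wt\Theta(\sqrt{dd'pKH})$ for large $K$.
\end{itemize}
Unlike the constants in~\cite{du}, ours depend on the eigenvalues of the control cost and on the radius of a ball inside the action set. Without a lower bound on both, $1/\epsilon^2$ cannot be improved (Theorem~\ref{thm:lowerb}).

The main technical step is a controller whose excess cost is quadratic in the model error \emph{for errors of every size}, with no loss in the dimension or the horizon. Before each disturbance arrives, the controller commits to a response, found by solving the LQR optimality conditions in a constrained least-squares sense. The resulting errors form a martingale. The analysis never needs an estimated feedback gain to stabilize the true system.

\paragraph{Organization}
Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:pre} defines the problem. Section~\ref{sec:alg} gives the algorithm and the upper bounds, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:con} lists what remains open. All proofs are in the appendix.

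\section{Related Work}
\label{sec:rel}

For a single LQR, Abbasi-Yadkori and Szepesv\'ari~\cite{ays} proved $\wt O(\sqrt T)$ regret over $T$ steps, and Simchowitz and Foster~\cite{sf} found the optimal rate $\wt\Theta(\sqrt{d'^2dT})$. Mania, Tu and Recht~\cite{mania} proved the local quadratic bound mentioned above. Wagenmaker, Simchowitz and Jamieson~\cite{wsj} obtained instance-optimal rates after a burn-in period. Logarithmic regret is possible under identifiability conditions~\cite{cassel,basei,liu}. These sharp results rest on an accurate estimate of the system being controlled, which an arbitrary context distribution does not provide.

Learning with contexts is mostly studied in finite Markov decision processes; see~\cite{hallak,levy}. Multi-task adaptive LQR~\cite{lee} learns a shared representation from long trajectories of a fixed collection of systems, with no observed contexts. The closest work to ours is~\cite{du}. Kakade et al.~\cite{kakade} study general dynamics that are linear in $n$ known features, with Gaussian noise. Given a planning oracle, they obtain regret $\wt O(\sqrt{n(n+d+H)H^3K})$ for bounded costs. Contextual LQR has this form with context-dependent features and $n=2p$. A bound of this type still gives a sample complexity of order at least $p^2/\epsilon^2$. We know of no earlier distribution-free $1/\epsilon$ bound for this problem, and of no lower bound that captures the effect of contexts.

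Several of our ingredients are borrowed. Acting on estimated disturbances is standard in online control~\cite{agarwal,simchowitz}. Optimizing over decaying closed-loop responses comes from system level synthesis~\cite{dean}, and such responses are recomputed from a changing model in~\cite{ho,yu}. The least-squares recursion and the use of a posteriori residuals are classical; see Lai and Wei~\cite{laiwei}. Our probing rule resembles the selective sampler of~\cite{bbq}. The lower bounds use a nearly vanishing input matrix as in~\cite{cassel}, a hypercube as in~\cite{sf}, and rare points as in~\cite{ehkv}.

\section{Preliminaries}
\label{sec:pre}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^q}=(\EE|X|^q)^{1/q}$. The eigenvalues of a symmetric matrix $N$ are $\lambda_1(N)\ge\lambda_2(N)\ge\cdots$. The map $\Pi_\cU$ selects, measurably, a nearest point in a closed set $\cU$. The letter $c$ denotes positive absolute constants whose values may change.

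\paragraph{Finite Horizon Linear Quadratic Regulator.}
Fix $H\ge3$. A model $M=[A,B]$ generates states $x_h\in\RR^d$ from actions $u_h\in\cU\subseteq\RR^{d'}$ by
\[
x_1=\xinit,\qquad x_{h+1}=Ax_h+Bu_h+w_{h+1}\quad(1\le h<H).
\]
The noise vectors are i.i.d.\ with mean zero and covariance $I_d$. As in~\cite{du}, a policy $\pi$ may be randomized and may use the trajectory so far. Its cost is
\[
J^\pi(M)=\EE\Big[\sum_{h<H}\big(x_h^\top Q_hx_h+u_h^\top R_hu_h\big)+x_H^\top Q_Hx_H\Big],
\]
where the cost matrices are known. Without constraints, the optimal cost $J^*(M)$ is attained by $u_h=K_hx_h$, where $P_H=Q_H$ and
\begin{equation}
\label{eq:riccati}
K_h=K_h(M)=-(R_h+B^\top P_{h+1}B)^{-1}B^\top P_{h+1}A,\qquad
P_h=Q_h+A^\top P_{h+1}(A+BK_h).
\end{equation}
In the absence of noise, $x^\top P_hx$ is the optimal cost from state $x$ at stage $h$. Completing the square at every stage gives
\begin{equation}
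\label{eq:pdl}
J^\pi(M)-J^*(M)=\EE\sum_{h<H}(u_h-K_hx_h)^\top(R_h+B^\top P_{h+1}B)(u_h-K_hx_h).
\end{equation}
Let $(x_h^*,u_h^*)$ be the trajectory of the optimal policy under the same noise. With $w_1:=\xinit$,
\begin{equation}
\label{eq:response}
u_h^*=\sum_{s\le h}L_{h,s}w_s,\qquad L_{h,s}=K_h(A+BK_{h-1})\cdots(A+BK_s),\qquad L_{s,s}=K_s .
\end{equation}

\paragraph{Learning to Control LQR with Contexts.}
A context is a pair $(C,D)\in\RR^{p\times d}\times\RR^{p'\times d'}$, revealed at the start of an episode. An unknown decoder $\Theta_*=[\Theta_A,\Theta_B]\in\RR^{d\times(p+p')}$ determines the model
\[
M_{\Theta_*,C,D}=[\Theta_AC,\ \Theta_BD].
\]

\begin{defn}[Contextual Transfer Learning Problem~\cite{du}]
The agent plays one episode on each of $K$ contexts drawn independently from an unknown distribution $\mu$. It then outputs a policy $\pi_{C,D}$ for every context. It is \emph{$(\epsilon,\delta)$-successful} if, with probability at least $1-\delta$ over training,
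\[
\Sub(\pi):=\EE_{(C,D)\sim\mu}\big[J^{\pi_{C,D}}(M_{\Theta_*,C,D})-J^*(M_{\Theta_*,C,D})\big]\le\epsilon .
\]
\end{defn}

If episode $k$ has model $M^{(k)}$ and the agent uses policy $\pi^{(k)}$ in it, the regret is
\[
\mathrm{Regret}=\sum_{k\le K}\big(J^{\pi^{(k)}}(M^{(k)})-J^*(M^{(k)})\big).
\]
Throughout, $T=KH$ and $r=\min\{d',p'\}$.

\section{Main Algorithm}
\label{sec:alg}

We describe the algorithm first and then state its guarantees. It uses two known bounds $\kappa,c_\Theta\ge1$ from Assumption~\ref{asmp} below. Put
\[
\lambda=c_\Theta^{-2},\qquad \rho=\sqrt d/\kappa,\qquad \Gamma=8\kappa^8 .
\]
The map $\clip$ truncates the singular values of a matrix at $\kappa$. It is the Frobenius projection onto the convex set $\{N:\|N\|\le\kappa\}$.

\paragraph{Algorithm}
A \emph{regression} stores a pair $(V,W)$, initially $(\lambda I,0)$, and its estimate is $\wh\Theta=WV^{-1}$. \emph{Feeding} it a sample $(z,y)$ adds $zz^\top$ to $V$ and $yz^\top$ to $W$. The agent's \emph{memory} consists of three regressions. The regressions $\mathsf R_A$ and $\mathsf R_B$ estimate $\Theta_A$ and $\Theta_B$. The third, $\mathsf R_w$, fits the whole transition and serves only to recover the noise. We mark their matrices with the same subscripts.

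An episode begins with a \emph{probing phase}. The agent plays the most uncertain input direction with a random sign, until the uncertainty $\|D^\top V_B^{-1}D\|$ is at most a threshold $\gamma\in(0,1]$. The sign makes it possible to estimate $B$ without knowing $A$. With probability $\alpha$, a training episode is a \emph{survey}, which consists of probes only.

The remaining stages form the \emph{control phase}, in which the agent imitates~\eqref{eq:response}. Given a model $\wh M=[\wh A,\wh B]$ and a stage $s<H$, consider variables $Z=(X_{h+1},U_h,Y_{h+1})_{s\le h<H}$ with $X_h,Y_h\in\RR^{d\times d}$ and $U_h\in\RR^{d'\times d}$. Set $X_s=I$ and $Y_{H+1}=0$. Let $\Res_{\wh M}(Z)$ collect the matrices
\begin{equation}
\label{eq:res}
X_{h+1}-\wh AX_h-\wh BU_h,\qquad R_hU_h+\wh B^\top Y_{h+1},\qquad Y_{h+1}-Q_{h+1}X_{h+1}-\wh A^\top Y_{h+2}
\end{equation}
for $s\le h<H$. These are the residuals of the optimality conditions of the noise-free LQR. The routine $\Plan_s(\wh A,\wh B)$ finds a feasible point whose value is within $1/T$ of the optimum of
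\begin{equation}
\label{eq:plan}
\min_Z\ \|\Res_{\wh M}(Z)\|_F^2\quad\text{subject to}\quad \|X_h\|,\|U_h\|,\|Y_h\|\le\Gamma(1-1/\Gamma)^{h-s}\ \text{ for all }h,
\end{equation}
and returns $\wh L_{h,s}=U_h$ for $s\le h<H$. This program minimizes a smooth convex quadratic over a product of norm balls. Projected gradient descent solves it in time $\mathrm{poly}(\kappa,d,d',T)$. Algorithms~\ref{alg:main} and~\ref{alg:episode} therefore run in polynomial time, given the map $\Pi_\cU$.

\begin{algorithm}[t]
\caption{Training}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} number of episodes $K$, survey probability $\alpha$, threshold $\gamma$
\For{$k=1,\dots,K$}
\State Save the current memory as $\mathsf m_k$
\State Observe $(C^{(k)},D^{(k)})$ and draw an independent flag $\xi_k\sim\mathrm{Bernoulli}(\alpha)$
\State Run $\textsc{Episode}(C^{(k)},D^{(k)},\xi_k)$
\EndFor
\State \textbf{Output} the policy $\wt\pi_{C,D}$ that draws $k$ uniformly and runs $\textsc{Episode}(C,D,0)$ from $\mathsf m_k$
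\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Episode}(C,D,\xi)$}\label{alg:episode}
\begin{algorithmic}[1]
\State $h\gets1$
\While{$h<H$ and ($\xi=1$ or $\|D^\top V_B^{-1}D\|>\gamma$)}
\State Let $v$ be a top unit eigenvector of $D^\top V_B^{-1}D$, with ties broken by a fixed rule
\State Draw a uniform sign $\sigma$, play $u_h=\sigma\rho v$, and observe $x_{h+1}$
\State Feed $(Dv,\ \sigma x_{h+1}/\rho)$ to $\mathsf R_B$ and set $h\gets h+1$
\EndWhile
\State $\tau\gets h$; stop if $\tau=H$
\State $\wh B\gets\clip(\wh\Theta_BD)$ and $\wh L_{\cdot,\tau}\gets\Plan_\tau(\clip(\wh\Theta_AC),\wh B)$
\State $\wh w_\tau\gets\xinit$ if $\tau=1$, and $\wh w_\tau\gets0$ otherwise
\For{$h=\tau,\dots,H-1$}
\State If $h<H-1$, set $\wh L_{\cdot,h+1}\gets\Plan_{h+1}(\clip(\wh\Theta_AC),\wh B)$
\State Play $u_h=\Pi_\cU(\bar u_h)$, where $\bar u_h=\sum_{s=\tau}^h\wh L_{h,s}\wh w_s$, and observe $x_{h+1}$
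\State Feed $(z,x_{h+1})$ to $\mathsf R_w$, where $z=(Cx_h,Du_h)\in\RR^{p+p'}$
\State $\wh w_{h+1}\gets x_{h+1}-\wh\Theta_wz$, using the updated estimate
\State\label{line:A} If $h\ge2$ and $H-h$ is odd, feed $(Cx_h,\ x_{h+1}-\wh Bu_h)$ to $\mathsf R_A$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Analysis}

All upper bounds use the following assumption.

\begin{asmp}
\label{asmp}
For every context that can occur, with $[A,B]=M_{\Theta_*,C,D}$:
\begin{enumerate}
\item[(i)] $0\preceq Q_h\preceq\kappa I$, $\ \kappa^{-1}I\preceq R_h\preceq\kappa I$, and $\|\xinit\|\le\kappa$;
\item[(ii)] $\|B\|\le\kappa$ and $\sum_{j=0}^{H-1}\|A^j\|\le\kappa$;
\item[(iii)] $\|\Theta_*\|_F,\|C\|,\|D\|\le c_\Theta$;
\item[(iv)] the noise satisfies $\EE\exp(v^\top w)\le\exp(\kappa^2\|v\|^2/2)$ for all $v$;
\item[(v)] either $\cU=\RR^{d'}$, or $\cU$ is closed, $\{\|u\|\le\rho\}\subseteq\cU\subseteq\{\|u\|\le\kappa\}$, and $u_h^*\in\cU$ almost surely.
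\end{enumerate}
\end{asmp}

We speak of the \emph{bounded setting} if the second case of (v) holds and, in addition, the states of every policy lie in a set $\cX\subseteq\{\|x\|\le\kappa\}$ with $K_h(M)\cX\subseteq\cU$ for all $h$.

\begin{rem}
\label{rem:source}
Du et al.\ assume that $\|P_h\|\le c_q$ and that states, actions and features have norm at most $c_x$. Suppose their action set contains the ball of radius $\rho_0$ around the origin. Then their problem is in the bounded setting, with $\kappa$ polynomial in $c_x$, $c_q$, $1/\rho_0$, $\max_h\|R_h\|$ and $\max_h\|R_h^{-1}\|$, and independent of $H$. In particular, the stability condition (ii) follows from their assumptions (Appendix~\ref{sec:params}). Assumption~\ref{asmp} also covers Gaussian noise, where $\kappa$ need not grow with $d$.
\end{rem}

For $\delta\in(0,1)$, let $\Lambda=\log(3\kappa c_\Theta dpp'T/\delta)$. Our main result is the following.

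\begin{thm}
\label{thm:main}
Run Algorithm~\ref{alg:main} with $\alpha=1/2$ and $\gamma=\min\{1,\sqrt{d/H}\}$. For every $\mu$ and every $\epsilon>0$, it is $(\epsilon,\delta)$-successful whenever
\[
K\ge(2\kappa\Lambda)^c\cdot\frac{dp+\big(d+r+\sqrt{dH}\big)p'}{\epsilon}.
\]
\end{thm}

The policy $\wt\pi$ is evaluated on its first episode in the new environment, and any probes it makes there count toward its cost. The rate $p/\epsilon$ can also be reached by a policy that does no learning at test time.

\begin{thm}
\label{thm:frozen}
In the bounded setting, a polynomial-time agent produces decoders $\wh\Theta^{(1)},\dots,\wh\Theta^{(K)}$ with the following property. Let $\pi$ draw $k$ uniformly and play $u_h=\Pi_\cU\big(K_h(M_{\wh\Theta^{(k)},C,D})x_h\big)$. Then $\Sub(\pi)\le\epsilon$ with probability at least $1-\delta$ whenever
\[
K\ge(2\kappa\Lambda)^c\cdot\frac{H(p+p')+rp'}{\epsilon}.
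\]
\end{thm}

Theorem~\ref{thm:main} follows from a bound that holds for every sequence of contexts. For a random variable $X\ge0$ and a number $a\ge0$, write
\[
X\prec a\qquad\text{if}\qquad\|X\|_{L^q}\le(2\kappa\Lambda q)^c\,a\quad\text{for all }q\ge1 .
\]
By Markov's inequality with $q=\Lambda$, this implies $X\le(2\kappa\Lambda)^ca$ with probability at least $1-\delta$. Let $V_B^{(k)}$ be the value of $V_B$ at the start of episode $k$, and define
\[
\Psi_k=\sum_{h<H}\big\|u_h^{(k)}-u_h^{*(k)}\big\|^2,\qquad
\phi_k=\sum_i\min\Big\{\lambda_i\big(D^{(k)\top}(V_B^{(k)})^{-1}D^{(k)}\big),\gamma\Big\},\qquad
\Phi=\sum_{k\le K}\phi_k .
\]

\begin{prop}
\label{prop:main}
Fix any contexts and any flags $\xi_1,\dots,\xi_K$. Then $\Phi$ is deterministic, and
\[
\sum_{k\le K}(1-\xi_k)\Psi_k\prec dp+\frac{dp'}{\gamma}+H\Phi .
\]
\end{prop}

Without surveys, the proposition gives a regret bound in which $p$ appears only in a lower-order term.

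\begin{cor}
\label{cor:regret}
Let $\alpha=0$ and $\gamma=\min\{1,\sqrt{dp'/(rT)}\}$. For any contexts fixed in advance, and hence for i.i.d.\ contexts,
\[
\mathrm{Regret}\le(2\kappa\Lambda)^c\big(\sqrt{drp'KH}+d(p+p')\big)
\]
holds in expectation and with probability at least $1-\delta$.
\end{cor}

\section{Lower Bounds}
\label{sec:lower}

The first theorem applies to all agents, including those that know $\mu$ and use arbitrarily large inputs during training.

\begin{thm}
\label{thm:lower}
Let $p\ge d\ge2$ and $H\ge3$. Consider the instances with standard Gaussian noise, $\cU=\RR^{d'}$, $Q_h=I$, $R_h=I$ and $\xinit=0$ that satisfy Assumption~\ref{asmp} with $\kappa=2$ and $c_\Theta=\sqrt{d+p+p'}$.
\begin{enumerate}
\item[(a)] If $\epsilon\le c$ and an agent is $(\epsilon,1/20)$-successful on all of them, then
\[
K\ge c\cdot\frac{\min\{d,r\}\,p+\min\{H,\sqrt{dH}\}\,p'}{\epsilon}.
\]
\item[(b)] If $K\ge p'/r$, every agent has $\EE\,\mathrm{Regret}\ge c\min\{KH,\sqrt{drp'KH}\}$ on one of them.
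\end{enumerate}
\end{thm}

Let $p=p'\ge d\ge d'$. If $H\ge d$ or $d'=d$, part (a) is of order $(d+\sqrt{dH})p/\epsilon$, which matches Theorem~\ref{thm:main}. Part (b) matches Corollary~\ref{cor:regret} once $KH\ge dd'p$.

The second theorem shows that Theorem~\ref{thm:frozen} has the right dependence on $H$, $p$ and $\epsilon$. It also shows that the dependence on $1/\rho_0$ and $\|R_h^{-1}\|$ in Remark~\ref{rem:source} is needed.

\begin{thm}
\label{thm:lowerb}
Let $d=d'=p'=1$ and $\epsilon\le c$.
\begin{enumerate}
\item[(a)] Suppose an agent outputs Markov policies: $u_h$ depends only on the context, $h$, $x_h$ and independent randomness. If it is $(\epsilon,1/20)$-successful in the bounded setting with $\kappa=3$ and $c_\Theta=\sqrt{p+1}$, then $K\ge cHp/\epsilon$.
\item[(b)] Let $p=1$ and $H=3$. There are two instances that satisfy the assumptions of~\cite{du} with absolute constants and $R_h=1$, such that being $(\epsilon,1/20)$-successful on both requires $K\ge c/\epsilon^2$. The same is true with the condition $\cU=[-1,1]$ in place of $R_h=1$.
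\end{enumerate}
\end{thm}

\section{Conclusion}
\label{sec:con}

We determined the sample complexity of contextual LQR up to logarithmic factors, in terms of the state dimension, the context dimension, the horizon and the accuracy. Some finer questions remain. The upper and lower bounds can differ when $d'$ and $H$ are both much smaller than $d$, when $d'\gg d$, or when $p$ and $p'$ are very different. We have not optimized the powers of $\kappa$ and $\Lambda$. It would also be useful to find the optimal sample complexity for systems that are not open-loop stable.

\appendix

\section{Proof of Main Results}
\label{sec:proofs}

We write $X\lesssim Y$ if $X\le(2\kappa)^cY$ pointwise. By Minkowski's inequality, any number of bounds $X_i\prec a_i$ with a common exponent can be added. By H\"older's inequality, a bounded number of them can be multiplied. We first derive Theorem~\ref{thm:main} and Corollary~\ref{cor:regret} from Proposition~\ref{prop:main} and the lemmas proved below.

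\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cH_k$ be the history before the $k$-th context is drawn. Let $\epsilon_k$ be the value of $\Sub$ for the policy that runs $\textsc{Episode}(C,D,0)$ from $\mathsf m_k$. Then $\Sub(\wt\pi)=K^{-1}\sum_k\epsilon_k$. The $k$-th context and the fair coin $\xi_k$ are independent of each other and of $\cH_k$. Lemma~\ref{lem:cost} therefore gives
\[
\epsilon_k\lesssim\EE[(1-\xi_k)\Psi_k\mid\cH_k].
\]
Apply Lemma~\ref{lem:doob}, and then Proposition~\ref{prop:main} conditionally on all contexts and flags. For every $q\ge1$,
\[
\Big\|\sum_k\epsilon_k\Big\|_{L^q}\le(2\kappa\Lambda q)^c\big(dp+dp'/\gamma+H\|\Phi\|_{L^q}\big).
\]
Lemma~\ref{lem:survey} gives $\Phi\prec p'(\gamma+r/H)$. Since $d/\gamma\le d+\sqrt{dH}$ and $H\gamma\le\sqrt{dH}$, we obtain
\[
\sum_k\epsilon_k\prec dp+(d+r+\sqrt{dH})p'.
\]
Dividing by $K$ proves the theorem.
\end{proof}

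\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Fix the contexts. Each $D^{(k)}$ has rank at most $r$, so $\Phi\le Kr\gamma$. Lemma~\ref{lem:cost} gives $\mathrm{Regret}\lesssim\sum_k\EE[\Psi_k\mid\cH_k]$. By Lemma~\ref{lem:doob} and Proposition~\ref{prop:main},
\[
\mathrm{Regret}\prec dp+dp'/\gamma+Tr\gamma\le d(p+p')+2\sqrt{drp'T}.\qedhere
\]
\end{proof}

\subsection{Useful Concentration Bounds}

\begin{thm}[Burkholder~\cite{burkholder}]
\label{thm:burk}
If $\eta_1,\dots,\eta_n$ are martingale differences in a Hilbert space and $q\ge1$, then
\[
\Big\|\,\big\|\textstyle\sum_t\eta_t\big\|^2\Big\|_{L^q}\le(2q-1)^2\,\Big\|\sum_t\|\eta_t\|^2\Big\|_{L^q}.
\]
\end{thm}

The next lemma is the classical dual form of Doob's inequality.

\begin{lem}
\label{lem:doob}
For a filtration $(\cF_t)$, random variables $Z_t\ge0$ and $q\ge1$, we have $\|\sum_t\EE[Z_t\mid\cF_t]\|_{L^q}\le q\|\sum_tZ_t\|_{L^q}$.
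\end{lem}
\begin{proof}
Let $Y\ge0$ have norm one in the dual space of $L^q$. By H\"older's and Doob's inequalities,
\[
\EE\Big[Y\sum_t\EE[Z_t\mid\cF_t]\Big]\le\EE\Big[\max_t\EE[Y\mid\cF_t]\cdot\sum_tZ_t\Big]\le q\Big\|\sum_tZ_t\Big\|_{L^q}.\qedhere
\]
\end{proof}

Let $\omega$ be the maximum of $d$ and the squared norms of all noise vectors in the $K$ episodes. In the next two lemmas, $(w_t)$ is a fixed subsequence of these noise vectors, in chronological order. A quantity indexed by $t$ is \emph{predictable} if it is determined before $w_t$ is drawn.

\begin{lem}
\label{lem:noise}
\begin{enumerate}
\item[(a)] $\omega\prec d$.
\item[(b)] If the matrices $N_t$ are predictable and $\sum_t\|N_t\|_F^2\prec a$, then $\|\sum_tN_tw_t\|^2\prec a$.
\item[(c)] For a fixed matrix $N$ and a fixed vector $y$, $\ \min\{\|N\|_F^2,d\}\lesssim\EE\min\{\|N(y+w)\|^2,d\}$.
\end{enumerate}
\end{lem}
\begin{proof}
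Apply the sub-Gaussian moment bound to each row of a fixed $N$ and add the results. This gives
\begin{equation}
\label{eq:rows}
\big\|\,\|Nw\|^2\big\|_{L^q}\le c\kappa^2q\|N\|_F^2 .
\end{equation}
For $q\ge\Lambda$, taking a maximum of at most $T$ variables increases the largest $L^q$ norm by a factor of at most $T^{1/q}\le e$. Smaller $q$ are covered by monotonicity of the norms. This proves (a).

The same argument, with~\eqref{eq:rows} applied conditionally, gives $\max_t\|N_tw_t\|^2/\|N_t\|_F^2\prec1$, where $0/0=0$. Hence $\sum_t\|N_tw_t\|^2\prec a$, and Theorem~\ref{thm:burk} gives (b).

For (c), let $X=\|N(y+w)\|^2$. Then $\EE X=\|Ny\|^2+\|N\|_F^2$, and $\EE X^2\lesssim(\EE X)^2$ by~\eqref{eq:rows}. The Paley--Zygmund inequality gives $\Pr[X\ge\EE X/2]\ge(2\kappa)^{-c}$, which implies the claim.
\end{proof}

\begin{lem}
\label{lem:rls}
Feed a regression the samples $(z_t,\Theta z_t+w_t+b_t)$, where $z_t\in\RR^m$ and $b_t$ are predictable and $\|\Theta\|_F\le c_\Theta$. Let $V_t$ and $\wh\Theta_t$ be its values before sample $t$. Put $g_t=(\wh\Theta_t-\Theta)z_t$ and $\ell_t=z_t^\top V_t^{-1}z_t$. Then, for some $\zeta\prec1$,
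\[
\sum_t\frac{\|g_t\|^2+\ell_t\omega}{1+\ell_t}\le\zeta+5\omega m\log\Big(1+\lambda^{-1}\sum_t\|z_t\|^2\Big)+8\sum_t\|b_t\|^2 .
\]
Moreover, if $b_t=0$, then $\|(\wh\Theta_{t+1}-\Theta)z_t\|^2$ is at most the $t$-th term on the left.
\end{lem}
\begin{proof}
Let $\Delta_t=\wh\Theta_t-\Theta$, $e_t=w_t+b_t$ and $S_t=\tr(\Delta_tV_t\Delta_t^\top)$. Then $S_1\le1$ and
\[
\Delta_{t+1}=\Delta_t+(e_t-g_t)z_t^\top V_{t+1}^{-1},\qquad z_t^\top V_{t+1}^{-1}z_t=\frac{\ell_t}{1+\ell_t}.
\]
Thus $\Delta_{t+1}z_t=(g_t+\ell_te_t)/(1+\ell_t)$, and the last claim follows by convexity. Expanding $S_{t+1}$ gives
\begin{align*}
S_{t+1}-S_t&=\frac{\ell_t\|e_t\|^2+2e_t^\top g_t-\|g_t\|^2}{1+\ell_t}\\
&\le\frac{2\ell_t\omega}{1+\ell_t}+4\|b_t\|^2-\frac{\|g_t\|^2}{2(1+\ell_t)}+\nu_t,
\qquad\text{where }\ \nu_t=\frac{2w_t^\top g_t-\|g_t\|^2/4}{1+\ell_t}.
\end{align*}
Here we used $\|e_t\|^2\le2\omega+2\|b_t\|^2$ and $2b_t^\top g_t\le4\|b_t\|^2+\|g_t\|^2/4$.

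By Assumption~\ref{asmp}(iv), $\exp(\nu_t/(8\kappa^2))$ has conditional mean at most one. Hence $\Pr[\sum_t\nu_t>x]\le e^{-x/(8\kappa^2)}$, and $\zeta:=2+2\max\{\sum_t\nu_t,0\}\prec1$. Also,
\[
\sum_t\frac{\ell_t}{1+\ell_t}\le\sum_t\log(1+\ell_t)=\log\det\Big(I+\lambda^{-1}\sum_tz_tz_t^\top\Big)\le m\log\Big(1+\lambda^{-1}\sum_t\|z_t\|^2\Big).
\]
Summing the bound on $S_{t+1}-S_t$ and using $S_t\ge0$ finishes the proof.
\end{proof}

\subsection{Planning with an Inaccurate Model}

We repeatedly use Young's convolution inequality: if $\|G_{h,s}\|\le a_{h-s}$, then
\begin{equation}
\label{eq:young}
\sum_h\Big\|\sum_{s\le h}G_{h,s}y_s\Big\|^2\le\Big(\sum_ja_j\Big)^2\sum_s\|y_s\|^2 .
\end{equation}
The sum $\sum_ja_j$ is at most $\kappa$ for the powers of $A$, and at most $\Gamma^2$ for responses that satisfy the constraints in~\eqref{eq:plan}. We also use that
\begin{equation}
\label{eq:proj}
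\|\Pi_\cU(y)-u\|\le2\|y-u\|\qquad\text{for all }u\in\cU .
\end{equation}

\begin{lem}
\label{lem:cost}
We have $\|P_h\|\le\kappa^3$ and $\|K_h\|\le\kappa^2$. Every policy satisfies $J^\pi(M)-J^*(M)\lesssim\EE\sum_h\|u_h-u_h^*\|^2$.
\end{lem}
\begin{proof}
Without noise, playing zero from a unit state costs at most $\kappa\sum_{j<H}\|A^j\|^2\le\kappa^3$. This bounds $P_h$, and $K_h^\top R_hK_h\preceq P_h$ bounds $K_h$. Next,
\[
u_h-K_hx_h=(u_h-u_h^*)-K_h(x_h-x_h^*),
\]
and~\eqref{eq:young} gives $\sum_h\|x_h-x_h^*\|^2\le\kappa^4\sum_h\|u_h-u_h^*\|^2$. Substitute these into~\eqref{eq:pdl}.
\end{proof}

\begin{lem}
\label{lem:plan}
Let $M$ satisfy Assumption~\ref{asmp}(i)--(ii), and fix $s<H$.
\begin{enumerate}
\item[(a)] Let $Z^*$ be given by $X_h=(A+BK_{h-1})\cdots(A+BK_s)$, $U_h=L_{h,s}$ and $Y_h=P_hX_h$. Then $Z^*$ is feasible for~\eqref{eq:plan}, and $\Res_M(Z^*)=0$.
\item[(b)] Let $\wh M$ be arbitrary, and let $\wh Z$ be feasible with value within $\eta$ of the optimum of~\eqref{eq:plan}. Then
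\[
\sum_{h=s}^{H-1}\|\wh U_h-L_{h,s}\|_F^2\lesssim\|\wh M-M\|_F^2+\eta .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) The residuals vanish by~\eqref{eq:riccati}. Follow the noise-free optimal trajectory from a state $x_h$ at stage $h$. Its cost is at most $\kappa^3\|x_h\|^2$, so $\sum_{j\ge h}\|u_j\|^2\le\kappa^4\|x_h\|^2$. By~\eqref{eq:young},
\[
E_h:=\sum_{j=h}^H\|x_j\|^2\le(\kappa+\kappa^4)^2\|x_h\|^2\le4\kappa^8\|x_h\|^2 .
\]
Hence $E_{h+1}=E_h-\|x_h\|^2\le(1-1/(4\kappa^8))E_h$. Iterating from $s$ and taking square roots gives $\|X_h\|\le2\kappa^4(1-1/\Gamma)^{h-s}$. The bounds on $K_h$ and $P_h$ now give feasibility.

(b) For a feasible $Z$, replacing $\wh M$ by $M$ changes each matrix in~\eqref{eq:res} by at most $2\Gamma(1-1/\Gamma)^{h-s}\|\wh M-M\|_F$ in Frobenius norm. Therefore
\[
\|\Res_{\wh M}(Z)-\Res_M(Z)\|_F\lesssim\|\wh M-M\|_F .
\]
Use this for both $\wh Z$ and $Z^*$, together with $\|\Res_{\wh M}(\wh Z)\|_F\le\|\Res_{\wh M}(Z^*)\|_F+\sqrt\eta$. We obtain
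\[
\|\Res_M(\wh Z)\|_F\lesssim\|\wh M-M\|_F+\sqrt\eta .
\]

Stack the three families in $\Res_M(\wh Z)$ vertically into $F_1,F_2,F_3$. Likewise, stack the three families in $\wh Z-Z^*$ into $\delta X,\delta U,\delta Y$. Let $\mathbf B$, $\mathbf Q$ and $\mathbf R$ be block diagonal with blocks $B$, $Q_{h+1}$ and $R_h$ for $s\le h<H$. Let $\mathbf S$ be block lower triangular with $(i,j)$ block $A^{i-j}$, so that $\|\mathbf S\|\le\kappa$. Then
\[
\delta X=\mathbf S(\mathbf B\,\delta U+F_1),\qquad \mathbf R\,\delta U+\mathbf B^\top\delta Y=F_2,\qquad\delta Y=\mathbf S^\top(\mathbf Q\,\delta X+F_3).
\]
Eliminating $\delta X$ and $\delta Y$ gives
\[
(\mathbf R+\mathbf B^\top\mathbf S^\top\mathbf Q\mathbf S\mathbf B)\,\delta U=F_2-\mathbf B^\top\mathbf S^\top(F_3+\mathbf Q\mathbf SF_1).
\]
The matrix on the left is at least $\kappa^{-1}I$. Hence $\|\delta U\|_F\lesssim\|\Res_M(\wh Z)\|_F$.
\end{proof}

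\subsection{Probing}

The probe directions and the stopping rule depend only on the contexts and flags. Once these are fixed, all matrices $V_B$, all times $\tau$ and all $\phi_k$ are deterministic. At all times,
\begin{equation}
\label{eq:logdet}
\log\det(V_B/\lambda)\le p'\log(1+Tc_\Theta^4)\le4p'\Lambda .
\end{equation}

\begin{lem}
\label{lem:B}
Fix the contexts and flags. At any fixed time and for any fixed $D$,
\[
\|(\wh\Theta_B-\Theta_B)D\|_F^2\prec\tr(D^\top V_B^{-1}D).
\]
\end{lem}
\begin{proof}
The $i$-th probe feeds $\mathsf R_B$ a sample $(z_i,\Theta_Bz_i+\eta_i)$. Here $z_i$ is deterministic, and $\eta_i=\sigma(Ax_h+w_{h+1})/\rho$ in the notation of that step. The fresh sign makes $(\eta_i)$ a martingale difference sequence. All earlier actions in the same episode are probes, so $\|x_h\|\le\kappa^2+\kappa(\kappa\rho+\sqrt\omega)$. Hence $\|\eta_i\|^2\lesssim\omega/d$. Now write
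\[
(\wh\Theta_B-\Theta_B)D=-\lambda\Theta_BV_B^{-1}D+\sum_i\eta_iz_i^\top V_B^{-1}D .
\]
The first term has squared Frobenius norm at most $\lambda\,\tr(D^\top V_B^{-2}D)\le\tr(D^\top V_B^{-1}D)$. The second is a martingale, and the squared norms of its increments sum to
\[
\sum_i\|\eta_i\|^2\|D^\top V_B^{-1}z_i\|^2\lesssim\frac\omega d\,\tr(D^\top V_B^{-1}D).
\]
Theorem~\ref{thm:burk} and Lemma~\ref{lem:noise}(a) complete the proof.
\end{proof}

\begin{lem}
\label{lem:survey}
If $\alpha=1/2$, then for any fixed contexts, $\Phi\prec p'(\gamma+r/H)$ over the randomness of the flags.
\end{lem}
\begin{proof}
Let episode $k$ be a survey with context $(C,D)$. Let $V$ and $V'$ be the values of $V_B$ at its start and end. Put $\iota_k=\log(\det V'/\det V)$ and $t=\|D^\top V'^{-1}D\|$. Each of the $H-1$ probes multiplies $\det V_B$ by $1+\|D^\top V_B^{-1}D\|\ge1+t$. Therefore $\min\{t,1\}\le2\iota_k/(H-1)$.

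The matrix $V^{-1/2}V'V^{-1/2}\succeq I$ has at most $2\iota_k$ eigenvalues above $2$. Let $\Pi$ project onto their eigenspaces. Then
\[
V^{-1}\preceq2V'^{-1}+V^{-1/2}\Pi V^{-1/2}.
\]
By Weyl's inequality, at most $2\iota_k$ eigenvalues of $D^\top V^{-1}D$ exceed $2t$. At most $r$ eigenvalues are nonzero, and $\gamma\le1$. Thus
\[
\phi_k\le2\iota_k\gamma+2r\min\{t,1\}\le2\iota_k\Big(\gamma+\frac{2r}{H-1}\Big).
\]
By~\eqref{eq:logdet}, $\sum_k\xi_k\phi_k\le c\Lambda p'(\gamma+r/H)$ for every choice of flags. Finally, $\phi_k$ is a function of $\xi_1,\dots,\xi_{k-1}$, so $\phi_k=2\EE[\xi_k\phi_k\mid\xi_1,\dots,\xi_{k-1}]$. Apply Lemma~\ref{lem:doob}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Fix the contexts and flags. In this subsection, a sum over $k$ and a stage index ranges over the control phases, and we omit the superscript $(k)$. In a control phase, put $\bar w_\tau=\wh w_\tau$ and $\bar w_s=w_s$ for $s>\tau$. Define
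\[
\cE=\sum_{k,s}\|\wh w_s-\bar w_s\|^2 .
\]
Suppose the matrices $G_{h,s}$ with $s>\tau$ are determined before $w_s$ is drawn. Then
\begin{equation}
\label{eq:super}
\sum_{k,h,s}\|G_{h,s}\|_F^2\prec a\qquad\Longrightarrow\qquad\sum_{k,h}\Big\|\sum_{s=\tau}^hG_{h,s}\bar w_s\Big\|^2\prec a .
\end{equation}
For the terms with $s=\tau$, this follows from $\|\bar w_\tau\|\le\kappa$. For the others, stack all pairs $(k,h)$ into one vector and apply Lemma~\ref{lem:noise}(b). The plans $\wh L_{\cdot,s}$ satisfy the required timing condition by construction.

A control phase starts only when $\|D^\top V_B^{-1}D\|\le\gamma$, and at that time $V_B\succeq V_B^{(k)}$. Hence $\tr(D^\top V_B^{-1}D)\le\phi_k$. Clipping does not increase the Frobenius distance to $B$, so Lemma~\ref{lem:B} gives
\begin{equation}
\label{eq:Berr}
\sum_{k,s}\|\wh B-B\|_F^2\prec H\Phi .
\end{equation}
The next two lemmas bound the errors of the other regressions.

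\begin{lem}
\label{lem:E}
Let $\Upsilon=\log\big(1+\lambda^{-1}\sum_{k,h}(\|Cx_h\|^2+\|Du_h\|^2)\big)$. Then $\cE\prec d(p+p')$ and $\Upsilon\prec1$.
\end{lem}
\begin{proof}
Put $n=p+p'$. We have $\wh w_{h+1}-w_{h+1}=-(\wh\Theta_w-\Theta_*)z$, where $\wh\Theta_w$ is the updated estimate. Lemma~\ref{lem:rls} with $b_t=0$ gives
\begin{equation}
\label{eq:E}
\cE\le\zeta+5n\omega\Upsilon .
\end{equation}
Every plan satisfies the constraints in~\eqref{eq:plan}, whatever the quality of the model. So~\eqref{eq:young}, and~\eqref{eq:proj} with $u=0$, give $\sum_{k,h}\|u_h\|^2\lesssim T\omega+\cE$. Each probe has squared norm at most $d\le\omega$. A second use of~\eqref{eq:young} gives $\sum_{k,h}\|x_h\|^2\lesssim T\omega+\cE$. Thus $\Upsilon\le\log(a(T\omega+\cE))$ with $a=(2\kappa)^cc_\Theta^4$. The inequality $\log y\le\log y_0+y/y_0$, with $y_0=10anT\omega$, yields
\[
\Upsilon\le\Upsilon_0+\frac{\cE}{10n\omega},\qquad\text{where }\ \Upsilon_0=1+\log(10anT\omega).
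\]
Since $\log\omega\le\log d+\omega/d$, we have $\Upsilon_0\prec1$. Substituting into~\eqref{eq:E} and rearranging gives $\cE\le2\zeta+10n\omega\Upsilon_0\prec dn$. Then $\Upsilon\le\Upsilon_0+\cE/(dn)\prec1$.
\end{proof}

\begin{lem}
\label{lem:A}
Let $\wh A_s$ be the matrix $\clip(\wh\Theta_AC)$ passed to $\Plan_s$. Then
\[
\sum_{k,s}\|\wh A_s-A\|_F^2\prec d(p+p')+H\Phi .
\]
\end{lem}
\begin{proof}
Line~\ref{line:A} of Algorithm~\ref{alg:episode} feeds $\mathsf R_A$ the sample $(Cx_h,\ \Theta_ACx_h+w_{h+1}+b_h)$ with $b_h=(B-\wh B)u_h$. We first show that
\begin{equation}
\label{eq:bias}
\sum_{k,h}\|b_h\|^2\prec d(p+p')+H\Phi .
\end{equation}
If $\cU$ is bounded, this follows from $\|u_h\|\le\kappa$ and~\eqref{eq:Berr}. If $\cU=\RR^{d'}$, then
\[
b_h=\sum_{s=\tau}^h(B-\wh B)\wh L_{h,s}\bar w_s+(B-\wh B)\sum_{s=\tau}^h\wh L_{h,s}(\wh w_s-\bar w_s).
\]
We have $\sum_h\|(B-\wh B)\wh L_{h,s}\|_F^2\lesssim\|B-\wh B\|_F^2$. So the first part contributes $\prec H\Phi$, by~\eqref{eq:super} and~\eqref{eq:Berr}. The second contributes $\lesssim\cE$, by~\eqref{eq:young} and $\|B-\wh B\|\le2\kappa$. With Lemma~\ref{lem:E}, this proves~\eqref{eq:bias}.

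Let $\sum'$ range over the steps at which $\mathsf R_A$ is fed. At such a step, let $N_h=(\wh\Theta_A-\Theta_A)C$ be the error just before the update. Each term on the left side of Lemma~\ref{lem:rls} is a convex combination of $\|g_t\|^2$ and $\omega\ge d$. That lemma, Lemma~\ref{lem:E} and~\eqref{eq:bias} therefore give
\[
{\sum}'\min\{\|N_hx_h\|^2,d\}\prec d(p+p')+H\Phi .
\]
Earlier updates in the same episode occur at stages at most $h-2$. Hence $N_h$ and $x_h-w_h$ are both determined before $w_h$ is drawn. Apply Lemma~\ref{lem:noise}(c) conditionally on the history at that moment, and then Lemma~\ref{lem:doob}. We obtain
\[
{\sum}'\min\{\|N_h\|_F^2,d\}\prec d(p+p')+H\Phi .
\]

Charge each call of $\Plan_s$ to the next update of $\mathsf R_A$. This update lies in the same episode, because stage $H-1$ has one. Its stage $h$ satisfies $s-1\le h\le s+2$, so each update is charged at most four times. The estimate $\wh\Theta_A$ does not change between the call and the update. Hence $\|\wh A_s-A\|_F^2\le\min\{\|N_h\|_F^2,4\kappa^2d\}$, and the lemma follows.
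\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Consider an episode with $\xi_k=0$. It has $\tau-1$ probes. Let
\[
u_h^\circ=\sum_{s=\tau}^hL_{h,s}\bar w_s\quad(h\ge\tau),\qquad u_h^\circ=0\quad(h<\tau),
\]
and put $\bar u_h=u_h$ for $h<\tau$. Since $u_h^*\in\cU$, inequality~\eqref{eq:proj} gives
\[
\Psi_k\le8\sum_{h<H}\|\bar u_h-u_h^\circ\|^2+8\sum_{h<H}\|u_h^\circ-u_h^*\|^2 .
\]
If $\tau=1$, the second sum is zero. Otherwise $u^*-u^\circ$ is the response to $w_1,\dots,w_\tau$ in~\eqref{eq:response}. By Lemma~\ref{lem:plan}(a) and~\eqref{eq:young}, the second sum is then $\lesssim(\tau-1)\omega$. The stages $h<\tau$ contribute $(\tau-1)\rho^2\le(\tau-1)\omega$ to the first sum.

Each probe outside a survey increases $\log\det V_B$ by at least $\log(1+\gamma)\ge\gamma/2$. By~\eqref{eq:logdet}, there are at most $8p'\Lambda/\gamma$ such probes. The terms bounded so far thus total $\prec dp'/\gamma$ over all episodes.

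For the remaining stages $h\ge\tau$,
\[
\bar u_h-u_h^\circ=\sum_{s=\tau}^h(\wh L_{h,s}-L_{h,s})\bar w_s+\sum_{s=\tau}^h\wh L_{h,s}(\wh w_s-\bar w_s).
\]
By~\eqref{eq:young} and Lemma~\ref{lem:E}, the second part contributes $\lesssim\cE\prec d(p+p')$ in total. For the first part, Lemma~\ref{lem:plan}(b), Lemma~\ref{lem:A} and~\eqref{eq:Berr} give
\[
\sum_{k,h,s}\|\wh L_{h,s}-L_{h,s}\|_F^2\lesssim\sum_{k,s}\Big(\|\wh A_s-A\|_F^2+\|\wh B-B\|_F^2+\frac1T\Big)\prec d(p+p')+H\Phi .
\]
By~\eqref{eq:super}, its total contribution obeys the same bound. Adding all terms and using $\gamma\le1$ proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frozen}}

The agent draws fair flags $\xi_k$. If $\xi_k=1$, it runs a survey. If $\xi_k=0$, it plays zero throughout and feeds the single sample $(Cx_2,x_3)$ to $\mathsf R_A$. The decoder $\wh\Theta^{(k)}$ is $[\wh\Theta_A,\wh\Theta_B]$ at the start of episode $k$. Note that $d\le\EE\|x_2\|^2\le\kappa^2$ in the bounded setting.

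We first show that, for any model $\wh M$, the policy $\pi$ that plays $u_h=\Pi_\cU(K_h(\wh M)x_h)$ satisfies
\begin{equation}
\label{eq:ce}
J^\pi(M)-J^*(M)\lesssim H\min\{1,\|\wh M-M\|_F^2\}.
\end{equation}
The bound $\lesssim H$ follows from~\eqref{eq:pdl}, because $u_h$ and $K_h(M)x_h$ both lie in $\cU$. So assume $\|\wh M-M\|_F\le1/(2\kappa)$. The identity
\[
\wh A^j=A^j+\sum_{i<j}A^{j-1-i}(\wh A-A)\wh A^i
\]
gives $\sum_{j<H}\|\wh A^j\|\le\kappa+\frac12\sum_{j<H}\|\wh A^j\|$. Thus both models satisfy Assumption~\ref{asmp}(ii) with $2\kappa$. Apply Lemma~\ref{lem:plan} with $2\kappa$ in place of $\kappa$. By part (a), the point $Z^*$ of the model $\wh M$ is an exact minimizer of~\eqref{eq:plan}. Part (b) then gives $\|K_s(\wh M)-K_s(M)\|_F\lesssim\|\wh M-M\|_F$ for every $s$. Now~\eqref{eq:ce} follows from~\eqref{eq:pdl}, \eqref{eq:proj} and $\|x_h\|\le\kappa$.

Fix the contexts and flags. Lemma~\ref{lem:rls} with $b_t=0$, Lemma~\ref{lem:noise}(c) and Lemma~\ref{lem:doob} give, as in the proof of Lemma~\ref{lem:A},
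\[
\sum_k(1-\xi_k)\min\big\{1,\|(\wh\Theta_A^{(k)}-\Theta_A)C^{(k)}\|_F^2\big\}\prec p .
\]
Define $\phi_k$ with $\gamma=1$. Since $\min\{1,\sum_i\lambda_i\}\le\sum_i\min\{1,\lambda_i\}$, Lemma~\ref{lem:B} gives
\[
\min\big\{1,\|(\wh\Theta_B^{(k)}-\Theta_B)D^{(k)}\|_F^2\big\}\prec\phi_k .
\]
The proofs of Lemmas~\ref{lem:B} and~\ref{lem:survey} do not require any probes outside surveys, so both apply to this agent. In particular, $\Phi\prec p'(1+r/H)$.

Let $\epsilon_k$ be the value of $\Sub$ for the policy built from $\wh\Theta^{(k)}$. By~\eqref{eq:ce},
\[
\epsilon_k\lesssim H\,\EE\Big[(1-\xi_k)\min\big\{1,\|M_{\wh\Theta^{(k)},C^{(k)},D^{(k)}}-M^{(k)}\|_F^2\big\}\;\Big|\;\cH_k\Big].
\]
Lemma~\ref{lem:doob} gives $\sum_k\epsilon_k\prec H(p+p')+rp'$, which proves the theorem. \qed

\section{Proof of the Lower Bounds}

We include the agent's random seed in its observations, so its actions are fixed functions of what it has observed. We write $e_i$ for the standard basis vectors.

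\subsection{Useful Lemmas}

The first lemma is a variant of Assouad's lemma.

\begin{lem}
\label{lem:assouad}
Let $(\mathbb P_\sigma)_{\sigma\in\{\pm1\}^n}$ be probability measures on a common space, and let $\wh\sigma$ be an estimator. Write $\sigma^j$ for $\sigma$ with coordinate $j$ flipped. Call $\sigma$ \emph{good} if
\[
\frac1n\sum_j\mathbb P_\sigma[\wh\sigma_j\ne\sigma_j]\le\frac1{10}
\qquad\text{and}\qquad
\frac1n\sum_j\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le\frac18 .
\]
Then fewer than three quarters of all $\sigma$ are good.
\end{lem}
\begin{proof}
Suppose not, and draw $(\sigma,j)$ uniformly. With probability at least $1/2$, both $\sigma$ and $\sigma^j$ are good. By Pinsker's inequality,
\[
1\le\mathbb P_\sigma[\wh\sigma_j\ne\sigma_j]+\mathbb P_{\sigma^j}[\wh\sigma_j=\sigma_j]+\sqrt{\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^j})/2}.
\]
Multiply by the indicator that both are good, take expectations, and use Jensen's inequality. This gives $\frac12\le\frac1{10}+\frac1{10}+\frac14$, a contradiction.
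\end{proof}

\begin{lem}
\label{lem:rare}
Suppose there are $n$ contexts such that the model of context $i$ depends only on its own parameter $\sigma^{(i)}$ from a finite set, and one further context whose model is known. Suppose that, on each of the $n$ contexts, every policy the agent may output has excess cost at least $\Delta$ for at least a quarter of the values of $\sigma^{(i)}$. If $\epsilon<\Delta/32$ and the agent is $(\epsilon,1/20)$-successful for all parameters and all $\mu$ on these contexts, then $K\ge n\Delta/(32\epsilon)$.
\end{lem}
\begin{proof}
Give each of the $n$ contexts probability $1/(2\max\{K,n\})$, and give the rest of the mass to the known context. Draw the parameters independently and uniformly.

Context $i$ is absent from training with probability at least $1/2$. In that case the output is independent of $\sigma^{(i)}$. Let $Y\in[0,1]$ be the fraction of the $n$ contexts on which the output has excess cost at least $\Delta$. Then $\EE Y\ge1/8$, and so $\Pr[Y\ge1/16]\ge1/15$.

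Thus, for some fixed parameters, $\Sub\ge\frac\Delta{32}\min\{1,n/K\}$ with probability at least $1/15>1/20$. Success forces this quantity to be at most $\epsilon$.
\end{proof}

We next describe a system with an unknown input matrix. Let $m=\lfloor d/2\rfloor$, $1\le j\le d'$ and $N\ge1$. The state consists of $a_h,f_h\in\RR^m$ and, if $d$ is odd, one coordinate of pure noise. The dynamics are
\begin{equation}
\label{eq:hard}
a_{h+1}=w^a_{h+1},\qquad f_{h+1}=a_h+\theta u_h+w^f_{h+1},\qquad\theta=\beta\sigma,\quad\sigma\in\{\pm1\}^{m\times j},
\end{equation}
where $\beta^2=\frac1{10}\min\{1/(mj),\,1/\sqrt{mNH}\}$. Here $u_h$ denotes the first $j$ inputs; the other inputs only add cost. We have $\|A\|=1$, $A^2=0$ and $\|\theta\|_F^2\le1/10$, so $\kappa=2$ is valid.

\begin{lem}
\label{lem:hard}
Let any agent play $N$ episodes on~\eqref{eq:hard}, with the noise, costs and initial state of Theorem~\ref{thm:lower}. For at least a quarter of all $\sigma$, its total expected excess cost $\mathcal R(\sigma)$ is at least $c\min\{NH,\,j\sqrt{dNH}\}$.
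\end{lem}
\begin{proof}
Up to a term that does not depend on the policy, stage $h$ costs $\|u_h\|^2+\|a_h+\theta u_h\|^2$ in expectation. This is minimized at $u_h=-Fa_h$, where $F=(I+\theta^\top\theta)^{-1}\theta^\top$. Summing over all steps $t$ gives
\[
\mathcal R(\sigma)\ge\sum_t\EE\|u_t+Fa_t\|^2 .
\]
Also $\|F\|_F\le\|\theta\|_F$ and $\|F-\theta^\top\|_F\le\|\theta\|_F^3\le\|\theta\|_F/10$. Let $n_0=N(H-2)$ be the number of steps with $h\ge2$; at the other steps $a_t=0$. We show that every $\sigma$ with $\mathcal R(\sigma)\le n_0\|\theta\|_F^2/25$ is good in the sense of Lemma~\ref{lem:assouad}.

At a step with $h\ge2$, the vector $a_t$ is standard Gaussian and independent of everything else observed so far. Let $G_t$ be the integral of $-u_ta_t^\top$ over $a_t$, with the other observations held fixed. Set $G_t=0$ if the integral does not exist. This definition does not involve $\sigma$. Bessel's inequality gives $\EE\|G_t-F\|_F^2\le\EE\|u_t+Fa_t\|^2$. The average $\bar G$ of these $n_0$ matrices therefore satisfies
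\[
\EE\|\bar G-\theta^\top\|_F^2\le\Big(\frac15+\frac1{10}\Big)^2\|\theta\|_F^2\le\frac{\beta^2mj}{10}.
\]
Estimate $\sigma$ by the signs of $\bar G^\top$. Each wrong sign contributes at least $\beta^2$ to the squared error. Hence the first condition of Lemma~\ref{lem:assouad} holds.

For the second condition, the triangle inequality gives
\[
\sum_t\EE\|u_t\|^2\le\big(\sqrt{\mathcal R(\sigma)}+\sqrt{n_0}\|\theta\|_F\big)^2\le2n_0\beta^2mj .
\]
By the chain rule, flipping an entry in column $l$ of $\sigma$ has divergence $2\beta^2\sum_t\EE u_{t,l}^2$. The average over all entries is at most $4\beta^4mn_0\le1/25$. So $\sigma$ is good.

By Lemma~\ref{lem:assouad}, at least a quarter of all $\sigma$ have $\mathcal R(\sigma)>n_0\beta^2mj/25$. Substituting the value of $\beta$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We can encode $n=\lfloor p'/j\rfloor$ independent copies of~\eqref{eq:hard} in one decoder. Let $C$ consist of $I_d$ above a zero block, and let $\Theta_A=[A,0]$. The $i$-th block of $j$ columns of $\Theta_B$ holds the $i$-th input matrix, and the $0/1$ matrix $D_i$ selects this block. Then $\|C\|=\|D_i\|=1$ and $\|\Theta_*\|_F^2\le d+p'$. The context with $D=0$ has a known model.

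\paragraph{Part (a), the term with $p'$.}
Take $j=N=1$. By Lemma~\ref{lem:hard}, Lemma~\ref{lem:rare} applies with $n=p'$ and $\Delta=c\min\{H,\sqrt{dH}\}$. Hence $K\ge c\min\{H,\sqrt{dH}\}p'/\epsilon$.

\paragraph{Part (a), the term with $p$.}
We use a second family. Let $m=\min\{d-1,r\}$. The state consists of $a_h\in\RR$, $f_h\in\RR^m$, and further coordinates of pure noise. Only the first $m$ inputs, written $u_h$, affect the state. Under context $i\in\{1,\dots,p\}$,
\[
a_{h+1}=w^a_{h+1},\qquad f_{h+1}=\theta_ia_h+u_h+w^f_{h+1},\qquad\theta_i\in\{\pm\beta\}^m,
\]
where $\beta^2=\min\{1/m,\ 1/(16H(K/p+1))\}$. This is realized by $C_i=e_ie_1^\top$, with $\theta_i$ stored in column $i$ of $\Theta_A$, and by fixed $0/1$ matrices $D$ and $\Theta_B$. We have $\|A\|\le1$, $A^2=0$ and $\|\Theta_*\|_F^2\le p+m$. Let $\mu$ be uniform.

Consider the experiment that trains the agent and then runs its output once on each of the $p$ contexts. A step under context $i$ contributes $2\beta^2\EE a_h^2\le2\beta^2$ to the divergence caused by flipping one sign of $\theta_i$. Every such divergence is thus at most $2\beta^2H(K/p+1)\le1/8$.

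In the test episode for context $i$, let $G_{i,h}$ be the integral of $-2u_ha_h$ over $a_h$, as in Lemma~\ref{lem:hard}. Let $\bar G_i$ be its average over $2\le h<H$. Conditionally on training, the excess cost on context $i$ is at least
\[
2\sum_h\EE\|u_h+\theta_ia_h/2\|^2\ge\frac{H-2}2\,\EE\|\bar G_i-\theta_i\|^2 .
\]
Estimate all $mp$ signs by those of the vectors $\bar G_i$. Let $\chi$ be the expected fraction of wrong signs, conditionally on training. Then $\Sub\ge(H-2)\beta^2m\chi/2$.

Suppose that $\epsilon\le(H-2)\beta^2m/40$. Success then implies $\EE\chi\le\frac1{20}+\frac1{20}$ for every choice of signs. Every choice would be good, which contradicts Lemma~\ref{lem:assouad}. Hence
\[
\epsilon>(H-2)\beta^2m/40\ge c\min\{1,mp/K\}.
\]
For small $\epsilon$ this gives $K\ge c\min\{d,r\}p/\epsilon$. Averaging the two bounds proves (a).

\paragraph{Part (b).}
Use the first family with $j=r$, $n=\lfloor p'/r\rfloor$ and $N=\lceil K/(2n)\rceil$. Draw the contexts and all signs uniformly. The number of visits to context $i$ is binomial with mean $K/n\ge1$. By the Paley--Zygmund inequality, it is at least $N$ with probability at least $1/8$.

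Condition on such a context sequence and on the parameters of the other contexts. The episodes on the other contexts can then be simulated with internal randomness, so Lemma~\ref{lem:hard} applies to the first $N$ visits to context $i$. The excess costs of later visits are nonnegative. Summing over $i$ and using $nr\ge p'/2$ gives
\[
\EE\,\mathrm{Regret}\ge cn\min\{NH,r\sqrt{dNH}\}\ge c\min\{KH,\sqrt{drp'KH}\}
\]
on average over the signs. Some fixed choice of signs attains this bound. \qed

\subsection{Proof of Theorem~\ref{thm:lowerb}}

In both parts, we start from $Q_h=R_h=1$ and $\xinit=0$.

\paragraph{Part (a).}
Let the noise be uniform on $[-\sqrt3,\sqrt3]$, and let $\cX=[-3,3]$ and $\cU=[-1,1]$. Take $D=1$ and $B=1/8$. Context $i$ has $C_i=e_i$ and $A=\sigma^{(i)}/8$ with $\sigma^{(i)}=\pm1$. The known context has $C=0$.

On $\cX\times\cU$ we have $|Ax+Bu|\le1/2$. So the states stay in $\cX$, and under every policy the density of $x_h$ for $h\ge2$ equals $1/(2\sqrt3)$ on $[-1,1]$. Since $1\le P_h\le64/63$, the optimal gains on context $i$ are $-\sigma^{(i)}k_h$, where $k_h\in[1/65,1/63]$ does not depend on the sign. The instance is therefore in the bounded setting.

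Fix the seed of a Markov policy, so that $u_h=\pi_h(x_h)$. By~\eqref{eq:pdl}, its excess costs for the two signs sum to at least
\[
\sum_{h=2}^{H-1}\frac1{2\sqrt3}\int_{-1}^1\big[(\pi_h(x)+k_hx)^2+(\pi_h(x)-k_hx)^2\big]\,dx\ge cH .
\]
This remains true after averaging over the seed. Apply Lemma~\ref{lem:rare} with $n=p$ and $\Delta=cH$.

\paragraph{Part (b).}
Fix a noise density $f$ with mean zero, variance one and support $[-b,b]$, such that $\sqrt f$ is Lipschitz on $\RR$. A scaled squared cosine has these properties. For $\beta\le1/2$, let
\[
C=D=1,\qquad A=1/2,\qquad B=\pm\beta,\qquad\cX=[-4b,4b],\qquad\cU=\beta\cX .
\]
The states stay in $\cX$. Moreover $P_h\le4/3$ and $|K_h|\le\beta$, so $K_h\cX\subseteq\cU$. The assumptions of~\cite{du} thus hold with absolute constants.

The gain $K_2$ has the sign of $-B$, and $|K_2|\ge\beta/4$. Train the agent, run one test episode, and guess the sign of $K_2$ from that of $u_2x_2$. A wrong guess implies $|u_2-K_2x_2|\ge\beta|x_2|/4$. By~\eqref{eq:pdl} and Markov's inequality, for every $t>0$ the error probability is at most
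\[
\frac1{20}+2t\max f+\frac{16\epsilon}{\beta^2t^2}.
\]
This is at most $1/4$ if $t$ is a small constant and $\beta^2$ is a large constant multiple of $\epsilon$. The two laws of the experiment then have total variation distance at least $1/2$.

On the other hand, at every state and action, the two transition means differ by at most $8b\beta^2$. Since $\sqrt f$ is Lipschitz with compact support, each transition has Hellinger affinity at least $1-c\beta^4$. The whole experiment has affinity at least $(1-c\beta^4)^{2(K+1)}$. A total variation distance of at least $1/2$ forces the affinity to be at most $\sqrt3/2$. Hence $K+1\ge c/\beta^4$, and $K\ge c/\epsilon^2$ for small $\epsilon$.

Finally, the substitution $u=4b\beta u'$ gives an equivalent pair of instances with $\cU=[-1,1]$ and $R_h=16b^2\beta^2$. \qed

\section{Concrete Choice of the Parameters}
\label{sec:params}

We verify Remark~\ref{rem:source}. In~\cite{du}, the states lie in a set $\cX$ whenever the actions lie in $\cU$. The norms $\|x\|,\|u\|,\|Cx\|,\|Du\|$ are at most $c_x$ on these sets, $\|P_h\|\le c_q$, and $K_h\cX\subseteq\cU$. Suppose that $\cU$ contains the ball of radius $\rho_0\le1$ around the origin.

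Under the zero policy,
\[
c_x^2\ge\EE\|x_H\|^2\ge\sum_{j=0}^{H-2}\|A^j\|_F^2 .
\]
In particular, $d\le c_x^2$ and $\|A^j\|\le c_x$ for $j\le H-2$. If $\|A^j\|>1/2$ for all $j\le H-2$, then $H-1\le4c_x^2$, and so $\sum_{j<H}\|A^j\|\le4c_x^3+c_x^2$. Otherwise, the smallest $j_0$ with $\|A^{j_0}\|\le1/2$ is at most $4c_x^2$, and $\sum_{j\ge0}\|A^j\|\le2j_0c_x$. In both cases $\sum_{j<H}\|A^j\|\le8c_x^3$.

Comparing the means of $x_2$ under the actions $u$ and $0$ gives $\|B\|\le2c_x/\rho_0$. The noise is a state minus its conditional mean, so $\|w\|\le2c_x$. By Hoeffding's lemma, it is sub-Gaussian with parameter $2c_x$. We also have $Q_h\preceq P_h$, $\|D\|\le c_x/\rho_0$, and $\|C\|_F^2\le\EE\|Cx_2\|^2\le c_x^2$.

The problem is therefore in the bounded setting with
\[
\kappa=\max\Big\{8c_x^3,\ 2c_x/\rho_0,\ c_q,\ \max_h\|R_h\|,\ \max_h\|R_h^{-1}\|\Big\}
\]
and with any $c_\Theta\ge\max\{\|\Theta_*\|_F,\,c_x/\rho_0\}$. The probes are admissible because $\rho=\sqrt d/\kappa\le\rho_0$.

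\end{document}
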